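\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Rc}{\mathcal{R}}

\begin{document}

\title{A two-letter proof of the capacity region of the three-receiver less noisy broadcast channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Nair showed that superposition coding is optimal for a discrete memoryless broadcast channel whose three receivers form a less noisy sequence. Their converse rests on an information inequality that compares blocks of outputs. We give a proof that needs no such inequality. It reduces the converse to a three-line computation on a product of two channels, which uses the definition of ``less noisy'' twice. The computation also covers their $k$-receiver interleavable channels. We prove the cardinality bounds as well. The stated bound $|U|\le|X|+1$ holds if a convex hull is taken, and an example shows that otherwise it must be replaced by $|X|+2$.
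\end{abstract}

\section{Introduction}

A sender uses a discrete memoryless broadcast channel $W=p(y_1,\ldots,y_k|x)$ to deliver independent, uniformly distributed messages $M_1,\ldots,M_k$. In a code of length $n$, the message $M_l$ takes $\lceil 2^{nR_l}\rceil$ values, the input $X^n$ is a function of the messages, and receiver $l$ estimates $M_l$ from its outputs $Y_l^n$. The capacity region is the closure of the set of rates $(R_1,\ldots,R_k)$ at which the probability that some receiver errs can be made to vanish as $n\to\infty$. All alphabets are finite, $|U|$ is the alphabet size of $U$, and logarithms are to base two.

\begin{definition}[\cite{km}]
We write $Y_s\succeq Y_t$, and call $Y_s$ \emph{less noisy} than $Y_t$, if $I(T;Y_s)\ge I(T;Y_t)$ for every Markov chain $T\to X\to(Y_s,Y_t)$. The channel $W$ is \emph{less noisy} if $Y_1\succeq\cdots\succeq Y_k$.
\end{definition}

\begin{remark}
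Let $Y_s\succeq Y_t$ and $(A,T)\to X\to(Y_s,Y_t)$. Applying the definition for each value of $A$ gives $I(T;Y_s|A)\ge I(T;Y_t|A)$, that is,
\begin{equation}\label{eq:ln}
H(T|A,Y_s)\le H(T|A,Y_t).
\end{equation}
\end{remark}

K\"orner and Marton \cite{km} found the capacity region of less noisy channels for $k=2$. Wang and Nair \cite{wn} found it for $k=3$. (A journal version is \cite{nw}; we quote statements from \cite{wn}.) Their converse, the simplest we know of, expands each rate over time and then trades the past outputs of one receiver for those of another. The definition compares single letters only. The trade therefore needs a separate inequality for blocks \cite[Lemma 1]{wn}, which is proved by passing through hybrids of two output sequences. That inequality is a form of the tensorization of the less noisy order; see \cite[Section 6]{pw}.

We show that blocks need never be compared. The variable $T$ in \eqref{eq:ln} is arbitrary, so it can be the \emph{entire future} of a receiver. We split off the first channel use, trade that one letter, and treat the remaining uses as a single channel about which nothing is assumed. This removes the block inequality, the hybrid sequences and the expansions over time.

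The other ingredients are not new. Proving a converse through subadditivity over product channels is a familiar method; see \cite{ggny,nair}. The one-letter comparison \eqref{eq:ln} is the step that is iterated in \cite[Lemma 1]{wn}. The idea of putting $Y_2$ into both auxiliary variables also comes from \cite{wn}, and unrolling our induction returns the auxiliaries used there. Achievability is superposition coding \cite{cover,bergmans}, and the alphabets are reduced by the usual convexity method \cite[Appendix C]{ek}.

Section II proves the three-receiver theorem in full, and Section III treats interleavable channels. The Appendix, on which neither proof depends, shows that our bound on $|U|$ can be attained.

\section{Three-receiver less noisy broadcast channel}

For any three-receiver channel $W$, less noisy or not, let $\Rc(W)$ be the set of nonnegative triples satisfying
\begin{align*}
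R_1&\le r_1:=I(X;Y_1|V),\\
R_2&\le r_2:=I(V;Y_2|U),\\
R_3&\le r_3:=I(U;Y_3)
\end{align*}
for some Markov chain $U\to V\to X\to(Y_1,Y_2,Y_3)$.

\begin{theorem}\label{th:main}
A three-receiver less noisy discrete memoryless broadcast channel $W$ has capacity region $\Rc(W)$. Moreover:
\begin{enumerate}
\item[(a)] every point of $\Rc(W)$ is obtained with $|U|\le|X|+2$ and $|V|\le(|X|+1)^2$;
\item[(b)] $\Rc(W)$ is the convex hull of the points obtained with $|U|\le|X|$ and $|V|\le|X|^2$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{wn} states the bounds $|U|\le|X|+1$ and $|V|\le(|X|+1)^2$, referring to standard arguments for their proof. If time sharing is understood, they follow from (b). If the union is meant without a convex hull, then (a) gives the bound on $|V|$, but the bound on $|U|$ is false: the channel in the Appendix needs $|U|=|X|+2$.
\end{remark}

Replacing $V$ by $(U,V)$ changes no $r_l$, so we always take $U$ to be a function of $V$. The set $\Rc(W)$ is convex. Indeed, adjoining a time-sharing variable $Q$ to $U$ and $V$ averages $r_1$ and $r_2$, and $I(U,Q;Y_3)\ge I(U;Y_3|Q)$.

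\subsection{Achievability}

We include the standard argument for completeness. Write $(U_1,U_2,U_3)=(X,V,U)$ and let $U_4$ be constant. Suppose that $\delta>0$ and that $R_l+\delta<r_l$ whenever $R_l>0$. A layer of rate zero needs no decoding.

For $l=3,2,1$, give each codeword $u_{l+1}^n$ one child $u_l^n$ for each value of $M_l$, drawn independently from $\prod_i p(u_{l,i}|u_{l+1,i})$. Send the word $u_1^n$ selected by the messages. Receiver $j$ decodes the layers $l=3,\ldots,j$ in turn. Among the children of the word last decoded, it looks for a unique one with
\[
L:=\prod_{i=1}^n\frac{p(y_{j,i}|u_{l,i})}{p(y_{j,i}|u_{l+1,i})}>2^{n(R_l+\delta)}.
\]
For the true child, $\frac1n\log L$ tends in probability to $I(U_l;Y_j|U_{l+1})$, which is at least $r_l$ by \eqref{eq:ln}. Any other child of the true parent is independent of $Y_j^n$ given that parent, so its $L$ has mean one. By Markov's inequality, the probability that any such child passes is at most $2^{-n\delta}$. Thus the error probability averaged over codebooks vanishes, and $\Rc(W)$ lies in the capacity region.

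\subsection{Converse}

Let $W\times W'$ denote two channels used independently, with input $(X,X')$ and with output $(Y_l,Y_l')$ at receiver $l$. Sums of sets are taken elementwise.

\begin{lemma}\label{le:sub}
If $W$ is less noisy and $W'$ is any three-receiver channel, then
\[
\Rc(W\times W')\subseteq\Rc(W)+\Rc(W').
\]
\end{lemma}

\begin{IEEEproof}
Take auxiliaries $U,V$ for the input $(X,X')$. Write $Y$ and $Y'$ for the two triples of outputs. Since the channel is a product,
\[
(V,X',Y')\to X\to Y,\qquad (V,X,Y)\to X'\to Y'
\]
are Markov chains. By the first, \eqref{eq:ln} applies with $T=Y_l'$ and with $A=U$ or $A=V$. By the second,
\[
U'=(U,Y_2),\qquad V'=(V,Y_2)
\]
are valid auxiliaries for $W'$.

By the chain rule, the three rate bounds for $W\times W'$ are those of $(U,V,X)$ for $W$, plus the following three terms:
\begin{align*}
H(Y_1'|V,Y_1)-H(Y_1'|X')&\le I(X';Y_1'|V'),\\
H(Y_2'|U,Y_2)-H(Y_2'|V,Y_2)&= I(V';Y_2'|U'),\\
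H(Y_3'|Y_3)-H(Y_3'|U,Y_3)&\le I(U';Y_3').
\end{align*}
The first line uses \eqref{eq:ln} in the form $H(Y_1'|V,Y_1)\le H(Y_1'|V,Y_2)$. The third uses it in the form $H(Y_3'|U,Y_3)\ge H(Y_3'|U,Y_2)$, together with $H(Y_3'|Y_3)\le H(Y_3')$. The right sides are the rate bounds of $(U',V',X')$ for $W'$.
\end{IEEEproof}

Taking $W'=W^{n-1}$, we get by induction and convexity
\[
\Rc(W^n)\subseteq\Rc(W)+\cdots+\Rc(W)=n\,\Rc(W).
\]
Now take codes with vanishing error probability, and put $U=M_3$ and $V=(M_2,M_3)$. Fano's inequality gives, for some $\epsilon_n\to0$,
\begin{align*}
n(R_1-\epsilon_n)&\le I(X^n;Y_1^n|V),\\
n(R_2-\epsilon_n)&\le I(V;Y_2^n|U),\\
n(R_3-\epsilon_n)&\le I(U;Y_3^n).
\end{align*}
The right sides form a point of $\Rc(W^n)\subseteq n\Rc(W)$. Hence $(R_1,R_2,R_3)$ lies in the closure of $\Rc(W)$. Part (a), proved next, shows that $\Rc(W)$ is compact, and so the converse follows.

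\subsection{Cardinality bounds}

On a nonempty bounded polytope defined by $q\ge0$ and $m$ linear equations, an affine function is maximized at a vertex, and a vertex has at most $m$ nonzero coordinates. We use this twice.

First fix $p(v,x|u)$ and vary $p(u)$. Preserve $p(x)$, $r_1$ and $r_2$. These are $|X|+2$ linear equations, and they imply normalization. Subject to them, $r_3=H(Y_3)-H(Y_3|U)$ is affine. Maximizing it leaves $|U|\le|X|+2$.

Next fix $p(u,x|v)$ and vary $p(v)$. Preserve $r_1$ and $p(u,x)$, and hence also $r_3$. Then $r_2=H(Y_2|U)-H(Y_2|V)$ is affine. Maximizing it leaves
\[
|V|\le|U||X|+1\le(|X|+1)^2 .
\]
No $r_l$ has decreased, which proves (a).

For (b), fix weights $\lambda_l\ge0$. In both steps, omit the equations for the rates and maximize $\sum_l\lambda_lr_l$ instead. This leaves $|U|\le|X|$ and $|V|\le|X|^2$. So every such weighted sum has the same maximum on $\Rc(W)$ as on the convex hull in (b). Both sets are compact, convex, and closed under lowering coordinates within the nonnegative orthant. They are therefore equal, and Theorem \ref{th:main} is proved.

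\section{The $k$-receiver interleavable broadcast channel}

For general $k$, the three lines in the proof of Lemma \ref{le:sub} become a single one, under the following hypothesis.

\begin{definition}[\cite{wn}]
A $k$-receiver channel is \emph{interleavable} if there are virtual outputs forming a Markov chain $X\to Z_1\to\cdots\to Z_{k-1}$ such that
\[
Z_{l-1}\succeq Y_l\succeq Z_l,\qquad 1\le l\le k,
\]
where $Z_0=X$ and $Z_k$ is constant.
\end{definition}

Section II is the case $k=3$ with $Z_1=Z_2=Y_2$.

\begin{theorem}[\cite{wn}]
The capacity region of an interleavable discrete memoryless broadcast channel $W$ is the set $\Rc(W)$ of nonnegative tuples satisfying
\[
R_l\le r_l:=I(U_l;Y_l|U_{l+1}),\qquad 1\le l\le k,
\]
for some Markov chain $U_k\to\cdots\to U_1=X\to(Y_1,\ldots,Y_k)$, with $U_{k+1}$ constant.
\end{theorem}

\begin{IEEEproof}
Replace $U_l$ by $(U_l,\ldots,U_k)$, which changes no rate. We prove Lemma \ref{le:sub} for interleavable $W$ and arbitrary $W'$. Take auxiliaries for $W\times W'$, so that $U_1=(X,X',U_2)$. Generate the chain of virtual outputs from $X$ with fresh randomness, and put $U_l'=(U_l,Z_{l-1},\ldots,Z_k)$. Each $U_l'$ determines $U_{l+1}'$, and $U_1'\to X'\to Y'$ is a Markov chain. The chain rule and \eqref{eq:ln} give
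\begin{align*}
&I(U_l;Y_l,Y_l'|U_{l+1})-I(U_l;Y_l|U_{l+1})\\
&\quad=H(Y_l'|U_{l+1},Y_l)-H(Y_l'|U_l,Y_l)\\
&\quad\le H(Y_l'|U_{l+1},Z_l)-H(Y_l'|U_l,Z_{l-1})\\
&\quad=I(U_l';Y_l'|U_{l+1}').
\end{align*}
The last step holds because, given $Z_j$, the later virtual outputs are independent of $(U_1,Y')$. For $l=1$ the terms for the two factors equal $I(X;Y_1|U_2)$ and $I(X';Y_1'|U_2')$. This proves the inclusion.

Achievability, convexity and the use of Fano's inequality are as in Section II, with $k$ layers. For compactness, vary $p(u_l)$ for $l=k,\ldots,2$ in turn, as in Section II-C. Preserve $p(u_{l+1},x)$ and $r_1,\ldots,r_{l-1}$, and maximize $r_l$. This lowers no rate and leaves $|U_l|\le|X||U_{l+1}|+l-1$.
\end{IEEEproof}

\section{Conclusion}

The three-receiver superposition region is subadditive over a product as soon as one factor is less noisy. This follows directly from the definition, and with Fano's inequality it gives the converse of Wang and Nair. For four or more receivers the argument requires interleavability, and we make no claim about less noisy channels outside that class.

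\appendix[A channel that needs $|U|=|X|+2$]

We construct a degraded channel with $|X|=4$ and a point of $\Rc(W)$ that requires $|U|\ge6$. A tightness result of the same kind for the information bottleneck appears in \cite{bac}.

Let $B\to Z$ be the channel that, with equal probabilities, either delivers the bit $B$ intact or passes it through a binary symmetric channel with crossover probability $1/4$. The output shows which case occurred. Let $h$ be the binary entropy function. If $\Pr(B=1)=p$, then $I(B;Z)$ equals
\[
g(p)=\tfrac12\left[h(p)+h(\tfrac14+\tfrac p2)-h(\tfrac14)\right].
\]
Put $c=g(1/2)>1/2$. By the convexity lemma of Wyner and Ziv \cite{wz}, $h(\frac14+\frac p2)$ is a convex function of $h(p)$. That function is not affine, since $h(\frac14+\frac p2)$ has finite nonzero slope at $p=0$ while $h(p)$ has infinite slope. Hence
\begin{equation}\label{eq:g}
g(p)\le c\,h(p),\ \text{ with equality iff } p\in\{0,\tfrac12,1\}.
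\end{equation}

Let $X=(S,B)$ with $S\in\{1,2\}$. Every receiver sees $S$. It also sees one further variable with the probability below, and an erasure otherwise.
\[
\begin{array}{c|c|cc}
&\text{variable}&S=1&S=2\\ \hline
Y_1&Z&1&1/2\\
Y_2&Z&1/4&1/2\\
Y_3&B&1/8&1/8
\end{array}
\]
Each receiver can simulate the next, so the channel is degraded and hence less noisy.

Take any auxiliaries. As before, enlarge $V$ so that it determines $U$; this leaves $|U|$ unchanged. Put
\begin{align*}
a_s&=\Pr(S=s)\,I(B;Z|V,S=s),\\
b_s&=\Pr(S=s)\,I(V;Z|U,S=s).
\end{align*}
Then $a_s+b_s=\Pr(S=s)\,I(B;Z|U,S=s)$, and
\begin{align*}
r_1&=H(S|V)+a_1+a_2/2,\\
r_2&=H(S|U)-H(S|V)+b_1/4+b_2/2,\\
r_3&=H(S)-H(S|U)+I(U;B|S)/8.
\end{align*}
It follows that
\begin{align*}
r_1+2r_2+8c\,r_3={}&8c\,H(S)+c\,H(B|S)\\
&-(8c-2)H(S|U)-H(S|V)\\
&-(a_2+b_1)/2\\
&-\left[c\,H(B|U,S)-I(B;Z|U,S)\right].
\end{align*}
By \eqref{eq:g}, this is at most $9c$. Equality holds exactly when $X$ is uniform, $U$ determines $S$, $a_2=b_1=0$, and each value of $U$ either determines $B$ or leaves it uniform. In that case let $t_s$ be the total probability of the values of $U$ that give $S=s$ and leave $B$ uniform. Then $r_1=ct_1$ and $r_2=ct_2/2$.

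Now let $X$ be uniform, and let $U$ consist of $S$ and a copy of $B$ erased independently with probability $1/2$. Let $V=U$ if $S=1$, and $V=(U,B)$ if $S=2$. This gives the point $(c/4,\,c/8,\,17/16)$, whose weighted sum is $9c$.

Any auxiliaries whose rate bounds dominate this point must attain it exactly and satisfy the equality conditions. Thus $t_1=t_2=1/4$. At least two values of $U$ therefore leave $B$ uniform, one for each $s$. Such values supply only $1/8$ of the probability $1/4$ of each input $(s,b)$. So each of the four inputs is also determined by some value of $U$, and $|U|\ge6$.

The union restricted to $|U|\le5$ is compact, by the second step of Section II-C. Taking its closure therefore does not recover this point.

\end{document}
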